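\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}

\title{A nearly quadratic reduction of the generalised Sudoku problem to the Hamiltonian cycle problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Haythorpe reduced generalised Sudoku with $N$ symbols to the Hamiltonian cycle problem on a graph with $O(N^3)$ vertices. A polynomial-time reduction is given here which uses $O(N^2\log^2N/\log\log\log N)$ vertices, with maximum degree $O((\log\log N)^{1/3})$. Every Hamiltonian cycle yields a solution of the puzzle, and every solution is obtained. With $O(N^2\log^2N)$ vertices, the degree can be kept to five and the correspondence made bijective. For their respective degrees, both vertex counts are within a factor $O(\log N)$ of optimal among reductions that retain every solution. We also settle the size of reductions which, like Haythorpe's, represent each placement of a symbol in a cell by one edge. For the blank puzzle and maximum degree at most $\Delta\geq5$, the least number of vertices in such a reduction is $\Theta(N^3/\min\{\Delta,\sqrt N\})$. In particular, it is $\Theta(N^{5/2})$ when the degree is unrestricted.
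\end{abstract}

\section{Introduction}\label{sec-intro}

Let $N=n^2$. An instance of the {\em generalised Sudoku problem} is an $N\times N$ grid, divided into $N$ blocks of size $n\times n$, in which some cells hold fixed symbols from $[N]=\{1,\dots,N\}$. We refer to the rows, columns and blocks as {\em units}. A {\em solution} fills the empty cells so that each symbol occurs once in each unit, and the puzzle is {\em blank} if it has no fixed symbols. Deciding whether a solution exists is NP-complete \cite{yato}. So is the {\em Hamiltonian cycle problem} (HCP), which asks whether a graph has a cycle through all of its vertices \cite{karp}. We say that a graph {\em encodes} a puzzle if it is equipped with a map from its Hamiltonian cycles onto the solutions of the puzzle.

Haythorpe \cite{haythorpe} constructed an encoding with $O(N^3)$ vertices and edges. We know of no smaller bound stated for this reduction, although linear-size reductions between various other NP-complete problems are available \cite{filar}. A smaller bound is, however, implicit in work on other target problems. Friedl, Geg\H{o}, Kab\'odi and Nemkin \cite{friedl} use sorting and switching networks to express, with $O(N\log^2N)$ binary variables, that $N$ numbers form a permutation. Their target is quadratic binary optimisation, and Sudoku is among their applications. Applied to all $3N$ units and followed by a linear-size conversion of circuits to HCP, this technique gives $O(N^2\log^2N)$ vertices. We treat that as the bound to be beaten.

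In this manuscript, a puzzle with $m\geq1$ empty cells is encoded by a graph with $O(m\log^2N/\log d)$ vertices and maximum degree at most $d+2$, where either $d=3$, or $d\geq4$ and $d^{d^2}\leq\log N$ (Theorem \ref{thm-main}). The case $d=3$ is the sorting network technique, arranged so that solutions and Hamiltonian cycles are in bijection. The new ingredient, used for larger $d$, is a subgraph that permutes $d$ binary words with a constant number of vertices per bit, where a network of two-way switches needs order $\log d$. It brings the number of vertices down to
\[
O\!\left(\frac{N^2\log^2N}{\log\log\log N}\right).
\]
This last saving is purely asymptotic, and it concerns vertices rather than edges. For the blank puzzle, a counting argument shows that at each of these degrees no encoding is smaller by more than a factor $O(\log N)$. We do not close that gap.

The graph in \cite{haythorpe} has a further useful property. For each cell and symbol, one designated edge is used precisely when that symbol is placed in that cell. The solution can therefore be read straight from the cycle, and fixed symbols can be imposed by deleting edges. We call such an encoding {\em direct}; the same requirement defines the subset search reductions of Gr\"une and Wulf \cite{grune} (see also \cite{bartlett}). For direct encodings we obtain matching upper and lower bounds. With maximum degree at most $\Delta\geq5$, the least number of vertices for the blank puzzle is $\Theta(N^3/\min\{\Delta,\sqrt N\})$ (Theorem \ref{thm-tight}). So the exponent $3$ of \cite{haythorpe} can be lowered to $5/2$ without losing this property, and no further. Our lower bounds need no complexity assumption. They do not apply to reductions that preserve only the yes-or-no answer.

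Throughout, logarithms are to base 2, implied constants are absolute, and a Hamiltonian cycle is identified with its set of edges. Graphs are simple and undirected unless stated otherwise.

\section{Conversion to HCP}\label{sec-conversion}

The conversion passes through an intermediate problem, in which Boolean variables switch the vertices of a bipartite graph on and off. We first describe this problem and its conversion to HCP, and then express Sudoku in it. The proofs follow in Section \ref{sec-explanation}.

\subsection{Matching systems}\label{sec-systems}

\begin{definition}
A {\em matching system} consists of Boolean variables $z_1,\dots,z_p$ and a bipartite graph $H$, each vertex of which is labelled by a literal or by the constant $1$. Under an assignment to the variables, a vertex is {\em active} if its label is true. The assignment is {\em feasible} if the active vertices induce a subgraph with a perfect matching. The system is {\em unambiguous} if this matching is unique for every feasible assignment. The {\em size} of the system is $p+|V(H)|$, and its {\em degree} is the maximum degree of $H$.
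\end{definition}

Systems are combined by taking the disjoint union of their graphs, with variables possibly shared. An assignment is feasible for the combination precisely when it is feasible for every part, and a combination of unambiguous systems is unambiguous.

Write $\mathrm{One}(\lambda_1,\dots,\lambda_k)$ for a star whose centre is labelled $1$ and whose leaves are labelled by the literals $\lambda_1,\dots,\lambda_k$. This is an unambiguous system requiring exactly one of the literals to be true. With $k=1$ it fixes a variable, so constants are available. The three stars
\[
\mathrm{One}(g,\alpha,\neg x),\qquad \mathrm{One}(g,\beta,\neg y),\qquad \mathrm{One}(\alpha,\beta,\gamma)
\]
force $g=x\wedge y$, $\alpha=x\wedge\neg y$, $\beta=\neg x\wedge y$ and $\gamma=\neg(\alpha\vee\beta)$. Hence a Boolean circuit of fan-in two can be expressed by an unambiguous system of linear size and degree at most 3, in which each assignment to the inputs has exactly one feasible extension.

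We always include $\mathrm{One}(z,\neg z)$ for each variable $z$. This changes the size by at most a constant factor, and ensures that every literal labels some vertex.

\subsection{The graph of a matching system}\label{sec-graph}

Let the sides of $H$ be $U=\{u_1,\dots,u_\ell\}$ and $W$, and let $\bar U=\{\bar u_1,\dots,\bar u_\ell\}$ be a copy of $U$ with the same labels. We form a directed graph $D$ on the following vertices:
\begin{itemize}
\item Variable junctions $s_0,\dots,s_p$.
\item Matching junctions $t_0,\dots,t_\ell$.
\item A {\em triple} $v^1,v^2,v^3$ for each $v\in U\cup W\cup\bar U$.
\end{itemize}
Its arcs are as follows:
\begin{itemize}
\item Linking arcs $(s_p,t_0)$ and $(t_\ell,s_0)$.
\item Internal arcs $(v^1,v^2)$, $(v^2,v^1)$, $(v^2,v^3)$ and $(v^3,v^2)$ in each triple.
\item For each $i\in[p]$ and $\lambda\in\{z_i,\neg z_i\}$, the {\em chain} of $\lambda$. If $v_1,\dots,v_k$ are the members of $U\cup W\cup\bar U$ labelled $\lambda$, the chain consists of
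\[
(s_{i-1},v_1^3),\ (v_1^1,v_2^3),\ \dots,\ (v_{k-1}^1,v_k^3),\ (v_k^1,s_i).
\]
\item Junction arcs $(t_{i-1},t_i)$, $(t_{i-1},u_i^1)$ and $(\bar u_i^3,t_i)$ for each $i\in[\ell]$.
\item Matching arcs $(u^3,v^1)$ and $(v^3,\bar u^1)$ for each edge $uv$ of $H$, where $u\in U$ and $v\in W$.
\end{itemize}
The two-way triple is a standard device, also used in \cite{haythorpe}. A cycle is meant to visit the inactive triples along the chains of the false literals. It then crosses the perfect matching from $U$ to $W$, and crosses it again to $\bar U$, so that it always returns to the correct junction.

Finally, the undirected graph $G$ is obtained by the usual conversion \cite{karp}. Each vertex $x$ of $D$ becomes a path $x^-x^0x^+$, and each arc $(x,y)$ becomes the edge $x^+y^-$.

\subsection{A switch for several words}\label{sec-switch}

A {\em word} is a list of $w$ variables. Let $q\geq2$, put $K=q^{q^2}$, and suppose that $w\geq K$. The {\em $q$-switch} is a system intended to express that words $Y_1,\dots,Y_q$ are a rearrangement of words $X_1,\dots,X_q$.

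Take variables $P_{ab}$ for $a,b\in[q]$, with a star $\mathrm{One}$ on each row and each column of this array. In a feasible assignment they describe a permutation $\pi$, with $P_{ab}$ true precisely when $b=\pi(a)$. Let $e_{ab}$ be the unit vectors of $\mathbb Z^{q\times q}$, and set
\[
B=[q]^{q\times q},\qquad B_b=\bigcup_{a\in[q]}(B+e_{ab})\quad\text{for } b\in[q].
\]
Then $|B|=K$. For each $b$ and each nonempty $A\subseteq[q]$, include a circuit computing $\bigvee_{a\in A}P_{ab}$. For $y\in B_b$, let $\mu_{by}$ be the output of the circuit with $A=\{a:y\in B+e_{ab}\}$.

Cut every word into $\lceil w/K\rceil$ segments of length $K$, padding the last with zeros. The following is added separately for each segment, whose bits we denote by $X_a[x]$ and $Y_b[x]$. The ranges are $a,b\in[q]$, $x\in B$, $y\in B_b$ and $\varepsilon\in\{0,1\}$.
\begin{itemize}
\item Variables $Z_{b,y,\varepsilon}$, and the stars $\mathrm{One}(Z_{b,y,0},Z_{b,y,1},\neg\mu_{by})$.
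\item A bipartite graph $H_X$. Its left vertex $(a,x,\varepsilon)$ is active when $X_a[x]=\varepsilon$, and its right vertex $(b,y,\varepsilon)$ is labelled $Z_{b,y,\varepsilon}$. An edge of {\em type} $(a,b)$ joins $(a,x,\varepsilon)$ on the left to $(b,x+e_{ab},\varepsilon)$ on the right.
\item A bipartite graph $H_Y$, on new vertices. Its left vertex $(b,x,\varepsilon)$ is active when $Y_b[x]=\varepsilon$, and its right vertex $(b,y,\varepsilon)$ is labelled $Z_{b,y,\varepsilon}$. An edge of type $(a,b)$ joins $(b,x,\varepsilon)$ on the left to $(b,x+e_{ab},\varepsilon)$ on the right.
\end{itemize}
No vertices are spent on forbidding the edges of type $(a,b)$ with $b\neq\pi(a)$. Instead, the total displacement of a perfect matching will rule them out. The use of translations of a grid as matchings that cannot be mixed goes back to constructions of graphs with many large induced matchings \cite{ruzsa,fischer}.

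\subsection{The system for a puzzle}\label{sec-puzzle}

Call an integer $d$ {\em admissible} if $d=3$, or if $d\geq4$ and $d^{d^2}\leq\log N$. Fix an admissible $d$. If some unit contains a fixed symbol twice, we simply output a fixed non-Hamiltonian graph, so assume this does not happen.

Let $w=\lceil\log N\rceil$, represent symbol $k$ by the $w$-bit expansion of $k-1$, and give each empty cell a word. For each unit with $h\geq1$ empty cells, we require their words to be a rearrangement of the $h$ symbols missing from the unit, in one of two ways.

If $d=3$, take a sorting network on $h$ inputs with $O(h\log h)$ comparators. Such networks can be constructed in polynomial time \cite{aks,goodrich}. Implement each comparator by a circuit with $O(w)$ gates, feed in the words of the cells, and fix the outputs to be the missing symbols in increasing order.

If $d\geq4$, let $Q$ be the largest power of two not exceeding $d$, and let $h'$ be the smallest power of two with $h'\geq\max\{h,2\}$. We use the following network of Clos and Bene\v{s} \cite{benes} on $h'$ wires. If $h'\leq Q$, it is a single $h'$-switch. Otherwise, it has a first and a last layer, each consisting of $h'/Q$ switches on $Q$ wires, with $Q$ copies of the network on $h'/Q$ wires between them. One wire joins each outer switch to each copy. Every wire carries a word, and every switch is the system of Section \ref{sec-switch}, which is available because $Q^{Q^2}\leq w$. The inputs are the words of the cells together with $h'-h$ zero words. The outputs are fixed to be the missing symbols together with $h'-h$ zero words.

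The systems of all the units are combined, and $G$ is formed as in Section \ref{sec-graph}.

\section{Detailed explanation}\label{sec-explanation}

We verify the three stages in the order in which they were described.

\begin{lemma}\label{lem-graph}
For an unambiguous system, the Hamiltonian cycles of $G$ are in bijection with the feasible assignments. The cycle of an assignment uses the edge arising from a matching arc $(u^3,v^1)$ if and only if $uv$ belongs to the perfect matching of the active vertices.
\end{lemma}

\begin{proof}
Each $x^0$ has degree two, so a Hamiltonian cycle of $G$ contains every path $x^-x^0x^+$. All other edges join a plus vertex to a minus vertex. Hence the Hamiltonian cycles of $G$ and $D$ are in bijection, and we may work in $D$.

Consider a Hamiltonian cycle of $D$. The only neighbours of $v^2$ are $v^1$ and $v^3$, so each triple is traversed either {\em forwards}, as $v^1v^2v^3$, or {\em backwards}. Chain arcs enter a triple only at $v^3$ and leave it only from $v^1$, while the reverse is true of junction and matching arcs. So a backward triple is entered and left by chain arcs, and a forward triple is entered and left by junction or matching arcs.

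A triple lies on at most one chain, so each chain is used either completely or not at all. For $i\in[p]$, the only arcs leaving $s_{i-1}$ begin the chains of $z_i$ and $\neg z_i$. Exactly one of these chains is therefore used, and we declare its literal false. Triples labelled $1$ lie on no chain. Thus, under the resulting assignment, the forward triples are exactly those with true labels.

A forward triple of $U$ can be left only for a forward triple of $W$, and a forward triple of $W$ can be entered only from a forward triple of $U$. The arcs used from $U$ to $W$ therefore give a perfect matching $M$ of the active vertices, and the assignment is feasible. In the same way, the arcs used from $W$ to $\bar U$ give a perfect matching of the active vertices. It equals $M$ because the system is unambiguous.

If $u_i$ is active, its triple can be entered only from $t_{i-1}$. The cycle then passes through the triples of $u_i$, of its partner in $M$, and of $\bar u_i$, and arrives at $t_i$. If $u_i$ is inactive, the cycle must use $(t_{i-1},t_i)$. Hence the assignment determines the whole cycle.

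Conversely, for any feasible assignment, the route just described visits every junction once, every inactive triple once on a chain, and every active triple once through $M$. It is therefore a Hamiltonian cycle.
\end{proof}

\begin{lemma}\label{lem-switch}
The $q$-switch is unambiguous. An assignment to the words $X_a$ and $Y_b$ has a feasible extension if and only if there is a permutation $\pi$ with $Y_{\pi(a)}=X_a$ for all $a$.
\end{lemma}

\begin{proof}
Take an assignment satisfying all the stars, including those in the circuits, and let $\pi$ be the permutation it describes. Fix a segment. For $b=\pi(a)$, exactly one of $Z_{b,y,0}$ and $Z_{b,y,1}$ is true if $y\in B+e_{ab}$, and neither is true otherwise. The stars place no other restriction on the $Z$ variables.

Call the middle entry of a vertex of $H_X$ or $H_Y$ its {\em position}. In either graph, the positions of the active left vertices sum to $q\sum_{x\in B}x$, and those of the active right vertices sum to
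\[
q\sum_{x\in B}x+K\sum_{a}e_{a\pi(a)}.
\]
Suppose a perfect matching of the active vertices has $f_{ab}$ edges of type $(a,b)$. Along each such edge the position increases by $e_{ab}$, so
\[
\sum_{a,b}f_{ab}\,e_{ab}=K\sum_a e_{a\pi(a)}.
\]
The $e_{ab}$ are linearly independent, so only the types $(a,\pi(a))$ occur. In both graphs, each left vertex lies on exactly one edge of these types. Hence there is at most one perfect matching.

It follows also that the perfect matching exists in $H_X$ precisely when, for all $a$ and $x$, the true variable $Z_{\pi(a),\,x+e_{a\pi(a)},\,\varepsilon}$ is the one with $\varepsilon=X_a[x]$. It exists in $H_Y$ precisely when the same holds with $\varepsilon=Y_{\pi(a)}[x]$. The $Z$ variables can be chosen to meet both conditions if and only if $X_a[x]=Y_{\pi(a)}[x]$ for all $a$ and $x$. All segments share the same $\pi$, which may be any permutation, and the lemma follows.
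\end{proof}

\begin{theorem}\label{thm-correct}
The graph of Section \ref{sec-puzzle} encodes the puzzle, and the solution belonging to a Hamiltonian cycle can be recovered in polynomial time. If $d=3$, every solution belongs to exactly one Hamiltonian cycle.
\end{theorem}

\begin{proof}
The system is a combination of unambiguous systems, so Lemma \ref{lem-graph} applies. We claim that an assignment to the words of the cells has a feasible extension if and only if, in every unit, these words are a rearrangement of the missing symbols. The latter condition says exactly that they describe a solution.

For $d=3$ the claim is immediate. Moreover, the extension is unique, as all other variables are determined by circuits.

For $d\geq4$, Lemma \ref{lem-switch} shows that each switch preserves the multiset of words passing through it. Cancelling the added zero words proves that the condition is necessary. For sufficiency, we recall why the network realises every permutation of its wires. This is clear for a single switch. Otherwise, for each input, join its first-layer switch to the last-layer switch of its destination. The result is a $Q$-regular bipartite multigraph, which by K\H{o}nig's theorem splits into $Q$ perfect matchings. Send the inputs in the $j$th matching through the $j$th inner copy, and apply induction. Lemma \ref{lem-switch} then supplies a feasible extension at every switch.

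Finally, the arc by which a cycle leaves $s_{i-1}$ gives the value of $z_i$. In particular, these arcs give the word of each empty cell.
\end{proof}

\section{Size of the instance}\label{sec-size}

Consider a system of size $\sigma$ and degree at most $\delta\geq2$. The graph $D$ has $p+\ell+2+6|U|+3|W|\leq7\sigma+2$ vertices and $2|E(H)|+O(\sigma)$ arcs, and its in-degrees and out-degrees are at most $\delta+1$. Hence $G$ has $O(\sigma)$ vertices, $O(\sigma+|E(H)|)$ edges and maximum degree at most $\delta+2$. Note that the edges of $H$ contribute no vertices to $G$.

\begin{theorem}\label{thm-main}
Let $d=3$, or let $d\geq4$ be an integer with $d^{d^2}\leq\log N$. Given a puzzle with $N$ symbols and $m\geq1$ empty cells, one can construct in polynomial time a graph that encodes it, has maximum degree at most $d+2$, and has
\[
O\!\left(\frac{m\log^2N}{\log d}\right)
\]
vertices. For $d=3$, the Hamiltonian cycles are in bijection with the solutions. For large $N$, the choice $d=\lfloor(\log\log N)^{1/3}\rfloor$ gives $O(N^2\log^2N/\log\log\log N)$ vertices.
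\end{theorem}

\begin{proof}
By Theorem \ref{thm-correct}, only the size and degree of the system remain to be bounded; every step of the construction plainly takes polynomial time. If $d=3$, a unit with $h$ empty cells contributes a system of degree at most 3 and size $O(hw(1+\log h))=O(h\log^2N)$.

Let $d\geq4$, and consider first a $q$-switch. Each set $(B+e_{ab})\setminus B$ has $K/q$ points, so $|B_b|\leq2K$. Each segment therefore contributes $O(qK)$ variables and vertices, and there are at most $2w/K$ segments. The variables $P_{ab}$, their stars and their circuits have total size $O(q^22^q)$, which is $O(qK)$. So the switch has size $O(qw)$. Every vertex of $H_X$ or $H_Y$ has at most $q$ neighbours, so the switch has degree at most $\max\{q,3\}$. This is at most $d$ for the switches we use.

The network for a unit has $2\lceil\log h'/\log Q\rceil-1=O(\log N/\log d)$ layers. Each layer divides $h'\leq2h$ wires among its switches, and so has size $O(hw)$. The unit thus contributes $O(h\log^2N/\log d)$.

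In both cases the bound follows, since the values of $h$ sum to $3m$. The final choice of $d$ is admissible for large $N$ because $d^2\log d\leq d^3\leq\log\log N$.
\end{proof}

For the blank puzzle, this is within a factor $O(\log N)$ of the best possible at each admissible $d$.

\begin{proposition}
A graph of maximum degree $\Delta$ that encodes the blank puzzle has at least $(1-o(1))N^2\log N$ edges and at least $(1-o(1))N^2\log N/\log\Delta$ vertices.
\end{proposition}

\begin{proof}
Keevash \cite{keevash} proved that the blank puzzle has $((1+o(1))N/e^3)^{N^2}$ solutions. The graph must have at least this many Hamiltonian cycles, and it has at most $\min\{2^{|E|},\Delta^{|V|}\}$.
\end{proof}

\section{Handling fixed numbers by removing edges}\label{sec-fixed}

So far the fixed symbols have been built into the graph. We now ask for a single graph in which they can be imposed, and the solution recovered, one edge at a time. A {\em placement} $(i,j,k)\in[N]^3$ stands for symbol $k$ in cell $(i,j)$. From here on, a solution means a solution of the blank puzzle, regarded as a set of $N^2$ placements.

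\begin{definition}
A {\em direct encoding} is a graph with distinct {\em marked} edges $\eta(\tau)$, one for each placement $\tau$, such that the sets $\{\tau:\eta(\tau)\in C\}$, as $C$ ranges over the Hamiltonian cycles, are exactly the solutions.
\end{definition}

Several cycles may give the same solution. In \cite{haythorpe}, the role of the marked edges is played by the arcs denoted there by $(x_{ijk1},v_{ij})$. To fix symbol $k$ in cell $(i,j)$ in a direct encoding, delete $\eta(i,j,k')$ for all $k'\neq k$. The Hamiltonian cycles that survive are exactly those whose solutions contain $(i,j,k)$.

\begin{proposition}\label{prop-direct}
For $N\geq9$ and every integer $\Delta\geq5$, one can construct in polynomial time a direct encoding with maximum degree at most $\Delta$, with $O(N^3/\min\{\Delta,\sqrt N\})$ vertices and $O(N^3)$ edges, and with exactly one Hamiltonian cycle for each solution.
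\end{proposition}

\begin{proof}
Begin with the system for the blank puzzle with $d=3$. Let $b$ be the largest integer with $2^b\leq\min\{\Delta-2,\sqrt N\}$, so that $2b\leq w$. Write each $w$-bit string as $(\gamma,\alpha,\beta)$, where $\alpha$ and $\beta$ have $b$ bits each.

For each cell, add a bipartite graph with a left vertex for every pair $(\gamma,\alpha)$ and a right vertex for every pair $(\gamma,\beta)$. A vertex is to be active when the word of the cell agrees with its pair. The indicators of all $2^j$ values of $j$ bits can be computed with $O(2^j)$ gates, by appending one bit at a time. So the labels require circuits of size $O(2^{w-b})=O(N/2^b)$. For each symbol, represented by $(\gamma,\alpha,\beta)$, join $(\gamma,\alpha)$ on the left to $(\gamma,\beta)$ on the right.

Every feasible assignment of the original system extends uniquely through the new circuits. The active vertices in the new graph of a cell are then just the two ends of the edge of its symbol. So the enlarged system is unambiguous, and its feasible assignments remain in bijection with the solutions. If $uv$ is the edge of symbol $k$ in the graph of cell $(i,j)$, let $\eta(i,j,k)$ be the edge of $G$ arising from $(u^3,v^1)$. By Lemma \ref{lem-graph}, this gives a direct encoding with one cycle for each solution.

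The system has degree at most $\max\{3,2^b\}\leq\Delta-2$, has $O(N^3)$ edges, and has size $O(N^2\log^2N+N^3/2^b)$. The bounds follow, as $\log^2N=O(\sqrt N)$ and $2^b\geq\frac14\min\{\Delta,\sqrt N\}$.
\end{proof}

\section{Limits on reducing the size of the HCP instances}\label{sec-limits}

A graph with only $O(N^{3/2})$ vertices has room for $N^3$ marked edges. Nevertheless, we show that every direct encoding has $\Omega(N^{5/2})$ vertices, whatever its degree. Assume throughout that $N=n^2\geq9$.

A {\em line} is the set of $N$ placements in a given cell, or of a given symbol in a given unit. Each placement lies on four lines. A set of placements is {\em consistent} if it meets every line at most once. A {\em plane} is the set of $N^2$ placements in a given unit, or of a given symbol. The plan is to show that the marked edges of one plane cannot be dense, and then that each vertex need only be counted in a bounded number of planes.

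\begin{lemma}\label{lem-facts}
\begin{enumerate}
\item[(a)] Each line lies in at most three planes. Any two lines through a common placement, equal or not, lie in a common plane.
\item[(b)] A placement in a plane shares a line with at most $3N$ placements of that plane, including itself.
\item[(c)] Two solutions that agree outside a plane are equal.
\item[(d)] Every consistent subset of a plane is contained in a solution.
\item[(e)] Every consistent set of five placements has three members that are contained in a common solution.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The line of a cell lies only in the planes of its three units. The line of a symbol in a unit lies only in the planes of that symbol and that unit. Of two distinct intersecting lines, either both concern the same symbol, or one is the line of a cell and the other concerns a unit containing that cell.

(b) In the plane of a unit, the other placement must have the same cell or the same symbol, which gives at most $2N$ possibilities. In the plane of a symbol, it must lie in one of three units.

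(c) The placements outside the plane of a symbol determine the cells left for that symbol. Outside the plane of a unit, each symbol occurs $N-1$ times, which leaves just one row and one column for its last occurrence.

(d) Call a row of blocks a {\em band} and a column of blocks a {\em stack}. A solution exists: identify the symbols with $\mathbb Z_n^2$, and put $(i+c,j+a)$ in row $i$ of band $a$ and column $j$ of stack $c$. For the plane of a unit, it now suffices to rename the symbols of this solution.

For the plane of a symbol, call a set of cells a {\em pattern} if it meets every unit once. Suppose its cell in the block of band $a$ and stack $c$ is in row $\rho_a(c)$ of the band and column $\kappa_c(a)$ of the stack. This identifies patterns with choices of $2n$ permutations $\rho_a,\kappa_c$ of $[n]$. A consistent subset of the plane prescribes partial injections, which extend to permutations, so its cells lie in a pattern. Let $\Gamma$ be the group that permutes rows within bands and columns within stacks. It maps solutions to solutions and is transitive on patterns. So every pattern is occupied by the given symbol in some solution.

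(e) If three of the placements have the same symbol, use (d). Otherwise some three have distinct symbols, and by consistency they have distinct cells. Apply a uniformly random element of $\Gamma$ to a fixed solution. The pattern of each symbol is then uniformly distributed. Two cells in a common unit never lie in the same pattern. Two other cells both lie in a uniform pattern with probability $1/(n^3(n-1))$ if they share a band or a stack, and $1/n^4$ otherwise. Summing over the $n^2$ symbols, two given cells receive the same symbol with probability at most $1/(n(n-1))\leq1/6$. There are three pairs to consider, so some solution has distinct symbols in our three cells. Renaming its symbols completes the proof.
\end{proof}

Now fix a direct encoding with vertex set $V$. For a set $F$ of placements, let $V(F)$ be the set of ends of the edges in $\eta(F)$. The parity argument in the next lemma is the cut counting method of Cygan et al.\ \cite{cutcount}, in the form of a rank bound as in \cite{bodlaender,ckn}.

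\begin{lemma}\label{lem-rank}
If $F$ is contained in a plane, then $F$ has at most $12^{|V(F)|}$ consistent subsets.
\end{lemma}

\begin{proof}
We may assume that $F$ is nonempty. Put $S=V(F)$. Let $T_1,\dots,T_r$ be the distinct intersections of $F$ with solutions. For each $i$, choose a solution $L_i$ with $L_i\cap F=T_i$, and a Hamiltonian cycle $C_i$ giving $L_i$. Split $C_i$ into $A_i=\eta(T_i)$ and $R_i=C_i\setminus\eta(F)$.

If $A_i\cup R_j$ is a Hamiltonian cycle, then $T_i\cup(L_j\setminus F)$ is a solution. By Lemma \ref{lem-facts}(c) it equals $L_j$, and so $i=j$. Thus $A_i\cup R_j$ is a Hamiltonian cycle if and only if $i=j$.

Classify the indices $i$ by the degrees of the vertices of $S$ in $A_i$. There are at most $3^{|S|}$ classes. For $i$ and $j$ in the same class, every vertex of $V$ has degree two in $A_i\cup R_j$, so this set is a disjoint union of cycles, say $c_{ij}$ of them. Each of these cycles meets $S$. Indeed, a cycle avoiding $S$ would lie in $R_j$, and so would be a proper subcycle of $C_j$.

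Fix $x_0\in S$. For an edge set $A$ and a set $J$ with $x_0\in J\subseteq S$, let $\phi_A(J)=1$ if no component of $(V,A)$ meets both $J$ and $S\setminus J$, and let $\phi_A(J)=0$ otherwise. Consecutive vertices of $S$ on a cycle of $A_i\cup R_j$ are joined either by an edge of $A_i$ or by a path in $R_j$. Hence $\phi_{A_i}(J)\phi_{R_j}(J)=1$ precisely when none of the cycles meets both $J$ and $S\setminus J$. Therefore
\[
\sum_J\phi_{A_i}(J)\,\phi_{R_j}(J)=2^{c_{ij}-1},
\]
which is odd if and only if $i=j$. The vectors $\phi_{A_i}$ of one class are thus linearly independent over $\mathbb F_2$, and there are at most $2^{|S|-1}$ of them. It follows that $r\leq6^{|S|}$.

Each $A_i$ has maximum degree at most two and has all its ends in $S$, so $|T_i|\leq|S|$. By Lemma \ref{lem-facts}(d), every consistent subset of $F$ is contained in some $T_i$. The number of consistent subsets is therefore at most $6^{|S|}2^{|S|}$.
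\end{proof}

Applied to a whole plane, this bound is far too weak. We gain by applying it to a small random part of the plane.

\begin{lemma}\label{lem-density}
If $F$ is contained in a plane, then $|F|\leq850\sqrt N\,|V(F)|$.
\end{lemma}

\begin{proof}
Let $f=|F|\geq1$, $v=|V(F)|$ and $t=\lceil f/(6N)\rceil$. Choose $t$ placements of $F$ in turn, each sharing no line with an earlier one. By Lemma \ref{lem-facts}(b), at most $3N(t-1)<f/2$ placements are excluded at any step. So the number of consistent $t$-subsets of $F$ is at least
\[
\frac{(f/2)^t}{t!}\geq\left(\frac f{2t}\right)^t.
\]
By Lemma \ref{lem-facts}(d), the marked edges of any one of them lie on a Hamiltonian cycle, which shows that $t\leq v$.

Form $S\subseteq V(F)$ by keeping each vertex independently with probability $\theta=t/v$. Let $F_S$ consist of the placements in $F$ whose marked edges have both ends in $S$. A given $t$-subset of $F$ lies in $F_S$ with probability at least $\theta^{2t}$. On the other hand, $F_S$ has at most $12^{|S|}$ consistent subsets by Lemma \ref{lem-rank}. Taking expectations,
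\[
\left(\frac{f\theta^2}{2t}\right)^t\leq\mathbb E\,12^{|S|}=(1+11\theta)^v\leq e^{11t}.
\]
Hence $ft\leq2e^{11}v^2$. Since $t\geq f/(6N)$, we obtain $f^2\leq12e^{11}Nv^2<850^2Nv^2$.
\end{proof}

\begin{theorem}\label{thm-tight}
For $N\geq9$, every direct encoding has at least $N^{5/2}/40800$ vertices. For every integer $\Delta\geq5$, the least number of vertices in a direct encoding of maximum degree at most $\Delta$ is
\[
\Theta\!\left(\frac{N^3}{\min\{\Delta,\sqrt N\}}\right).
\]
\end{theorem}

\begin{proof}
For each vertex $x$, consider the placements whose marked edges are incident with $x$, and choose a maximal consistent subset of them. No three of these placements lie in a common solution, as a Hamiltonian cycle uses only two edges at $x$. By Lemma \ref{lem-facts}(e), the chosen subset has at most four members. Call the lines through its members the {\em lines of $x$}. There are at most 16, and by maximality they cover every placement whose marked edge is incident with $x$.

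Let $\tau$ be a placement, with $\eta(\tau)=xy$. Then $\tau$ lies on a line of $x$ and on a line of $y$. Assign $\tau$ to a plane containing both lines, which exists by Lemma \ref{lem-facts}(a). Let $F_\Pi\subseteq\Pi$ be the set of placements assigned to the plane $\Pi$. A vertex $x$ belongs to $V(F_\Pi)$ only if $\Pi$ contains a line of $x$, and by Lemma \ref{lem-facts}(a) there are at most 48 such planes. Lemma \ref{lem-density} now gives
\[
N^3=\sum_\Pi|F_\Pi|\leq850\sqrt N\sum_\Pi|V(F_\Pi)|\leq850\cdot48\,\sqrt N\,|V|,
\]
which is the first assertion.

If the maximum degree is at most $\Delta$, the $N^3$ marked edges also force $|V|\geq2N^3/\Delta$. These two lower bounds are matched by Proposition \ref{prop-direct}.
\end{proof}

The lower bound of order $N^{5/2}$ holds for directed graphs with marked arcs as well, since the conversion at the end of Section \ref{sec-graph} preserves directness and only triples the number of vertices.

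\begin{thebibliography}{99}

\bibitem{aks} M. Ajtai, J. Koml\'os and E. Szemer\'edi. Sorting in $c\log n$ parallel steps. {\em Combinatorica}, 3(1):1--19, 1983.

\bibitem{bartlett} C. J. Bartlett. A compendium of subset search problems and reductions relating to the parsimonious property. arXiv:2506.12255, 2025.

\bibitem{benes} V. E. Bene\v{s}. {\em Mathematical Theory of Connecting Networks and Telephone Traffic}. Academic Press, 1965.

\bibitem{bodlaender} H. L. Bodlaender, M. Cygan, S. Kratsch and J. Nederlof. Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. {\em Information and Computation}, 243:86--111, 2015.

\bibitem{ckn} M. Cygan, S. Kratsch and J. Nederlof. Fast Hamiltonicity checking via bases of perfect matchings. arXiv:1211.1506, 2012.

\bibitem{cutcount} M. Cygan, J. Nederlof, M. Pilipczuk, M. Pilipczuk, J. M. M. van Rooij and J. O. Wojtaszczyk. Solving connectivity problems parameterized by treewidth in single exponential time. In {\em Proc. 52nd FOCS}, 150--159, 2011.

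\bibitem{filar} J. A. Filar, M. Haythorpe and R. Taylor. Linearly-growing reductions of Karp's 21 NP-complete problems. arXiv:1902.10349, 2019.

\bibitem{fischer} E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld and A. Samorodnitsky. Monotonicity testing over general poset domains. In {\em Proc. 34th STOC}, 474--483, 2002.

\bibitem{friedl} K. Friedl, L. Geg\H{o}, L. Kab\'odi and V. Nemkin. Succinct QUBO formulations for permutation problems by sorting networks. arXiv:2603.07579, 2026.

\bibitem{goodrich} M. T. Goodrich. Zig-zag sort: a simple deterministic data-oblivious sorting algorithm running in $O(n\log n)$ time. In {\em Proc. 46th STOC}, 684--693, 2014.

\bibitem{grune} C. Gr\"une and L. Wulf. Completeness in the polynomial hierarchy for many natural problems in bilevel and robust optimization. arXiv:2311.10540, 2023.

\bibitem{haythorpe} M. Haythorpe. Reducing the generalised Sudoku problem to the Hamiltonian cycle problem. arXiv:1603.03019, 2016.

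\bibitem{karp} R. M. Karp. Reducibility among combinatorial problems. In {\em Complexity of Computer Computations}, 85--103. Plenum, 1972.

\bibitem{keevash} P. Keevash. Coloured and directed designs. In {\em Building Bridges II}, Bolyai Society Mathematical Studies 28, 279--315. Springer, 2019.

\bibitem{ruzsa} I. Z. Ruzsa and E. Szemer\'edi. Triple systems with no six points carrying three triangles. In {\em Combinatorics (Keszthely, 1976)}, Vol. II, 939--945. North-Holland, 1978.

\bibitem{yato} T. Yato and T. Seta. Complexity and completeness of finding another solution and its application to puzzles. {\em IEICE Transactions on Fundamentals}, E86-A(5):1052--1060, 2003.

\end{thebibliography}

\end{document}
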